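# The Hessian of the Lagrangian is not enough: sharp evaluation-complexity bounds for Newton and tensor-Newton methods in constrained optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A smooth function is to be minimized over a convex set subject to nonlinear constraints. Newton-type methods see second derivatives only through contractions, such as the Hessian of the Lagrangian, whereas tensor-Newton methods use every individual Hessian. We show that the optimal dimension-independent cost of finding an $\epsilon$-approximate Fritz John point from a feasible start is $\Theta(\epsilon^{-5/3})$ evaluations for Newton-type methods, against $\Theta(\epsilon^{-3/2})$ for tensor-Newton methods. The lower bound covers all deterministic and randomized Newton-type algorithms, even when the objective and constraints are quadratic. It is attained by a modified Newton method applied to a sequence of least-squares problems. We also separate the two classes on unconstrained nonlinear least-squares problems.

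## 1 Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be closed and convex, let $F=(f,c):\mathcal C\to\mathbb R^{1+m}$ be smooth, and write $\|\cdot\|$ for the Euclidean norm and the norms it induces. We ask how many evaluations are needed to find an approximate critical point of

$$\min_{x\in\mathcal C} f(x)\quad\text{subject to}\quad c(x)=0 \tag{1.1}$$

from a nearly feasible starting point. Inequalities may be included using slack variables. A standard approach is to reduce the least-squares residual $(f(x)-t,\,c(x))$ over $\mathcal C$ for a decreasing sequence of targets $t$ [5,6].

Second derivatives may be used in two ways. Let $F_0=f$ and $F_i=c_i$, let $J(x)$ be the Jacobian of $F$, and define

$$H(x,w):=\sum_{i=0}^m w_i\nabla_{xx}F_i(x),\qquad T(x,s):=\text{the matrix with rows } s^T\nabla_{xx}F_i(x).$$

Newton's method for least squares needs only a weighted sum $H(x,w)$. The same is true of the usual sequential quadratic programming, interior-point and augmented-Lagrangian methods. The *tensor-Newton* method of Gould, Rees and Scott [9] instead retains a quadratic model of each residual. In their experiments it usually needs far fewer evaluations than Newton's method, but their worst-case bound has the same order, $\epsilon^{-3/2}$. This leaves open whether the individual Hessians have any worst-case value.

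To make the question precise, we distinguish two kinds of evaluation.

* A **Newton-type evaluation** takes $x\in\mathcal C$ and arbitrary vectors $w$ and $s$, and returns $F(x)$, $J(x)$, $H(x,w)$ and $T(x,s)$.
* A **tensor evaluation** takes $x\in\mathcal C$ and returns $F(x)$, $J(x)$ and every $\nabla_{xx}F_i(x)$.

Every call is counted, including repeated calls at the same $x$. An algorithm knows $\mathcal C$, and may use unlimited memory and arbitrary measurable computation between calls. Newton-type algorithms thus also include low-rank tensor methods [3] and geodesic acceleration [14]. All our bounds are independent of $n$ and $m$.

We call $x\in\mathcal C$ an *$(\epsilon_p,\epsilon_d)$-critical point* if, for some $w$ with $w_0\ge0$ and $\|w\|=1$,

$$\|c(x)\|\le\epsilon_p\quad\text{and}\quad \pi(x,w):=\|P_{\mathcal C}[x-J^T(x)w]-x\|\le\epsilon_d, \tag{1.2}$$

where $P_{\mathcal C}$ is the projection onto $\mathcal C$. These are approximate Fritz John, or scaled KKT, conditions. The corresponding unscaled KKT conditions imply them. We shall also use the stronger measure

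$$\omega(x,w):=\operatorname{dist}\big(-J^T(x)w,\;N_{\mathcal C}(x)\big)\ \ge\ \pi(x,w),$$

where $N_{\mathcal C}(x)$ is the normal cone.

Without constraints, $\epsilon_d^{-3/2}$ is the optimal order for functions with Lipschitz Hessians [4]. This order is also achievable for sufficiently regular equality constraints [1,8]. Without a constraint qualification, Cartis, Gould and Toint obtain $O(\epsilon_p^{-1/2}\epsilon_d^{-3/2})$ Newton-type evaluations [5,6], which is $O(\epsilon^{-2})$ for equal tolerances; see [2] for unscaled conditions. Hinder and Ye [10] obtain $O(\epsilon^{-7/4})$ for a differently normalized Fritz John test with inequality constraints. Methods that model each component separately attain $O(\epsilon^{-3/2})$ on composite problems [7,11]. Lower bounds have recently been given for Gauss-Newton methods [15] and for first-order methods on highly smooth constrained problems [17]. We know of none that separates the two kinds of second-order evaluation above.

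We prove that, for unit problem constants and $\epsilon_d^2\le\epsilon_p\le\epsilon_d^{1/2}$, the optimal number of Newton-type evaluations is

$$\Theta\big(\epsilon_p^{-1/3}\epsilon_d^{-4/3}\big). \tag{1.3}$$

Here $\Theta$ means that one algorithm achieves the stated order and no algorithm improves on it. For equal tolerances, (1.3) is $\Theta(\epsilon^{-5/3})$, while $\Theta(\epsilon^{-3/2})$ tensor evaluations are necessary and sufficient. Our main contribution is the lower bound in (1.3). The tensor-Newton upper bound is to be expected from [7,11], and we include it so that both classes are compared under identical assumptions.

We describe the methods in §2 and analyse them in §3. The lower bound is proved in §4. In §5 we return to unconstrained least squares, and we conclude in §6.

## 2 The Newton and tensor-Newton methods

We make the following assumptions.

**AS.1** $F$ is twice continuously differentiable on an open set containing $\mathcal C$, and for all $x,x'\in\mathcal C$ and all $s$,
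$$\|T(x,s)\|\le L_1\|s\|\quad\text{and}\quad\|T(x,s)-T(x',s)\|\le L_2\|x-x'\|\,\|s\|.$$

**AS.2** The starting point $x_0\in\mathcal C$ satisfies $\|c(x_0)\|\le\frac12\epsilon_p$. For some $\Delta\ge\epsilon_p$, we have $f(x)\ge f(x_0)-\Delta$ whenever $x\in\mathcal C$ and $\|c(x)\|\le\epsilon_p$.

Let $\rho:=\frac12\epsilon_p$. For $w\in\mathbb R^{1+m}$, let $[w]_+$ be the vector obtained by replacing $w_0$ by $\max(w_0,0)$. At an iterate $x_k$ with $\|c(x_k)\|\le\rho$, we choose the target as in [5]:

$$t_k:=f(x_k)-\sqrt{\rho^2-\|c(x_k)\|^2},\qquad w_k:=\rho^{-1}\big(f(x_k)-t_k,\;c(x_k)\big). \tag{2.1}$$

Thus $\|w_k\|=1$ and $w_k=[w_k]_+$. The two variants use

$$\begin{array}{lll}\text{Newton:}& p_k(s):=J(x_k)s, & B_k:=H(x_k,w_k),\\[2pt] \text{tensor-Newton:}\ & p_k(s):=J(x_k)s+\tfrac12T(x_k,s)s,\quad & B_k:=0,\end{array}$$

and, respectively, the radii

$$\delta:=\frac18\min\left[\Big(\frac{\epsilon_d}{L_2}\Big)^{1/2},\ \Big(\frac{\epsilon_p\epsilon_d}{L_1^2}\Big)^{1/3},\ \frac{\epsilon_p}{\epsilon_d}\right]\quad\text{and}\quad \delta:=\frac18\min\left[\Big(\frac{\epsilon_d}{L_2}\Big)^{1/2},\ \frac{\epsilon_p}{\epsilon_d}\right]. \tag{2.2}$$

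With $\sigma:=\epsilon_d/(8\delta)$, we define a multiplier estimate and a regularized model by

$$\hat w_k(s):=\Big[w_k+\frac4\rho\,p_k(s)\Big]_+,\qquad m_k(s):=\frac\rho8\big(\|\hat w_k(s)\|^2-1\big)+\frac12s^TB_ks+\frac\sigma2\|s\|^2. \tag{2.3}$$

The model is continuously differentiable, $m_k(0)=0$, and

$$\nabla_s m_k(s)=p_k'(s)^T\hat w_k(s)+B_ks+\sigma s. \tag{2.4}$$

Apart from scaling, regularization and the clipping $[\cdot]_+$, the Newton variant is the usual Newton model of the squared residual with $J^TJ$ replaced by $4J^TJ$. The additional curvature ensures that a large change in the multiplier estimate produces a large decrease in the residual. As in [10], termination is certified by the updated multiplier estimate, rather than by the one obtained from the new residual.

> **Algorithm 2.1: Target-following Newton or tensor-Newton method.**
>
> A point $x_0$ satisfying AS.2 is given. For $k=0,1,\dots$, do:
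>
> 1. Compute $t_k$ and $w_k$ from (2.1), and form the model (2.3).
> 2. Find $s_k$ with $x_k+s_k\in\mathcal C$, $\|s_k\|\le\delta$ and $m_k(s_k)\le0$, such that either $\|s_k\|=\delta$ or
> $$\operatorname{dist}\big(-\nabla_sm_k(s_k),\,N_{\mathcal C}(x_k+s_k)\big)\le\tfrac18\epsilon_d. \tag{2.5}$$
> 3. Set $x_{k+1}=x_k+s_k$ and $d_k=\hat w_k(s_k)-w_k$.
> 4. If $\|s_k\|<\delta$ and $\rho\|d_k\|^2<\epsilon_d\delta$, **terminate** with $x_{k+1}$.

Any minimizer of $m_k$ over $\{s: x_k+s\in\mathcal C,\ \|s\|\le\delta\}$ satisfies Step 2, and finding it requires no evaluations. An iteration costs one tensor evaluation, or two Newton-type evaluations since $w_k$ depends on $F(x_k)$.

## 3 Convergence analysis

Let $e_k(s):=F(x_k+s)-F(x_k)-p_k(s)$. We begin by bounding the derivative of this error.

**Lemma 3.1.** *Suppose that AS.1 holds, $x_k+s\in\mathcal C$ and $\|s\|\le\delta$. Then, for both variants, $\epsilon_d\delta\le\rho/4$,*

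$$\|e_k'(s)\|^2\le\frac{\rho\epsilon_d}{64\,\delta}\quad\text{and}\quad\|e_k'(s)^Tw_k-B_ks\|\le\frac{\epsilon_d}{64}. \tag{3.1}$$

**Proof.** The bound on $\epsilon_d\delta$ follows from (2.2). Let $E:=J(x_k+s)-J(x_k)-T(x_k,s)$, so that $\|E\|\le\frac12L_2\delta^2\le\epsilon_d/128$. In both variants $e_k'(s)^Tw_k-B_ks=E^Tw_k$, which gives the second part of (3.1).

For the Newton variant, $\delta\|e_k'(s)\|^2\le L_1^2\delta^3\le\rho\epsilon_d/256$. For the tensor-Newton variant, $e_k'(s)=E$ and $\delta\|E\|^2\le\epsilon_d^2\delta/128^2\le\rho\epsilon_d/64$. □

Next we estimate the new residual relative to the old target.

**Lemma 3.2.** *Suppose that AS.1 holds and $\|c(x_k)\|\le\rho$. Then $r_k^+:=(f(x_{k+1})-t_k,\,c(x_{k+1}))$ satisfies*

$$\|[r_k^+]_+\|\le\rho-\frac\rho{16}\|d_k\|^2-\frac\sigma2\|s_k\|^2+\frac{\epsilon_d\delta}{32}. \tag{3.2}$$

**Proof.** Write $e=e_k(s_k)$, so that $r_k^+=\rho w_k+p_k(s_k)+e$. The vectors $p_k(s_k)$ and $\frac14\rho d_k$ agree except in their leading components, where the former is no larger. Hence $\|[r_k^+]_+\|\le\|\rho w_k+\frac14\rho d_k+e\|$. Using $\|r\|\le\rho/2+\|r\|^2/(2\rho)$, we find that

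$$\begin{aligned}\|[r_k^+]_+\|&\le\rho+\tfrac14\rho\,w_k^Td_k+w_k^Te+\tfrac1{16}\rho\|d_k\|^2+\|e\|^2/\rho\\ &=\rho+m_k(s_k)-\tfrac1{16}\rho\|d_k\|^2-\tfrac12\sigma\|s_k\|^2+\big(w_k^Te-\tfrac12s_k^TB_ks_k\big)+\|e\|^2/\rho .\end{aligned}$$

Integrating (3.1) along $[0,s_k]$ bounds each of the last two terms by $\epsilon_d\delta/64$. Since $m_k(s_k)\le0$, (3.2) follows. □

These estimates give the upper bounds.

**Theorem 3.3.** *Suppose that AS.1 and AS.2 hold. Then Algorithm 2.1 terminates at a point satisfying (1.2), even with $\omega$ in place of $\pi$. The Newton variant takes at most*

$$384\,\Delta\max\Big(L_2^{1/2}\epsilon_d^{-3/2},\ \ L_1^{2/3}\epsilon_p^{-1/3}\epsilon_d^{-4/3},\ \ \epsilon_p^{-1}\Big)+1 \tag{3.3}$$

*iterations. For the tensor-Newton variant, the middle term may be omitted.*

**Proof.** If iteration $k$ does not terminate, one of the two negative terms in (3.2) has magnitude at least $\epsilon_d\delta/16$. Thus $\|[r_k^+]_+\|\le\rho-\epsilon_d\delta/32$. In particular $\|c(x_{k+1})\|\le\rho$, so the next iteration is well defined.

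The function $t\mapsto\|[(f(x_{k+1})-t,c(x_{k+1}))]_+\|$ is non-increasing and 1-Lipschitz, and equals $\rho$ at $t_{k+1}$. Therefore $t_{k+1}\le t_k-\epsilon_d\delta/32$. By AS.2, every target lies in $[f(x_0)-\frac32\Delta,\,f(x_0)]$. There are thus at most $48\Delta/(\epsilon_d\delta)$ non-terminating iterations, and (2.2) gives the stated counts.

Suppose now that iteration $k$ terminates. Then (3.2) gives $\|c(x_{k+1})\|\le2\rho=\epsilon_p$. Step 4 and Lemma 3.1 give $\|d_k\|\le\frac12$ and $\|e_k'(s_k)\|\,\|d_k\|\le\epsilon_d/8$. Writing $\hat w=w_k+d_k$, we obtain from (2.4) that

$$\|J^T(x_{k+1})\hat w-\nabla_sm_k(s_k)\|=\|e_k'(s_k)^T(w_k+d_k)-B_ks_k-\sigma s_k\|\le\big(\tfrac1{64}+\tfrac18+\tfrac18\big)\epsilon_d .$$

Together with (2.5), this gives $\omega(x_{k+1},\hat w)\le\frac12\epsilon_d$. As $\|\hat w\|\ge\frac12$ and $\hat w_0\ge0$, the vector $\hat w/\|\hat w\|$ is the required multiplier. □

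When $\mathcal C=\mathbb R^n$, the clipping in (2.3) may be omitted. The proofs are unchanged, except that the sign of the final multiplier may have to be reversed. Each Newton step is then an ordinary quadratic trust-region subproblem.

## 4 A lower bound for all Newton-type methods

We now show that the middle term in (3.3) cannot be avoided. In this section and the next, constants hidden by $O(\cdot)$ are absolute.

### 4.1 Hiding a chain in a tensor

Divide the coordinates of $\mathbb R^D$, where $D=Nn_c$, into $N$ consecutive *cells* of size $n_c$. A *chain* is a sequence $a=(a_1,\dots,a_N)$ in which $a_j$ is a coordinate vector from cell $j$, and $a_1$ is the first coordinate vector.

For a third-order tensor $\mathcal G$, let $G(z):=\mathcal G[\cdot,z,z]$, and let $\|\mathcal G\|$ be its largest value on three unit vectors. Given a chain, define

$$\mathcal G_a:=\sum_{j=1}^{N-1}\mathcal T(a_j,a_{j+1}),$$

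where the *link* $\mathcal T$ is one of

$$\mathcal T(p,q)=p\otimes p\otimes q+q\otimes p\otimes q, \tag{4.1}$$

$$\mathcal T(p,q)=q\otimes p\otimes p+q\otimes q\otimes q. \tag{4.2}$$

In either case $\|\mathcal G_a\|\le2$. A *probing strategy* chooses vectors $q_1,q_2,\ldots\in\mathbb R^D$ adaptively. After choosing $q_k$, it receives the three matrices obtained by contracting $\mathcal G$ with $q_k$ in each of its arguments.

**Lemma 4.1.** *Let $N\ge2$ and $0<\nu<1$. There is an $n_c$ with the following property. For every probing strategy, possibly randomized, there are a chain $a$ and a tensor $\mathcal G$ with $\|\mathcal G-\mathcal G_a\|\le\nu$ such that, with probability at least $\frac34$,*

$$|\langle q_k,a_j\rangle|\le\nu\|q_k\|\quad\text{for all }1\le k<j\le N. \tag{4.3}$$

*For deterministic strategies, $n_c=\lceil36N^3/\nu^2\rceil$ suffices.*

**Proof.** We treat deterministic strategies by a resisting oracle [12]; the randomized case is in Appendix A. Let $P_k$ be the orthogonal projector onto the span of $q_1,\dots,q_k$, and set $\tilde a_1=a_1$. Since $\operatorname{trace}P_k\le k$, once $q_k$ is known we may choose $a_{k+1}$ in cell $k+1$ with $\|P_ka_{k+1}\|^2\le N/n_c$. Set $\tilde a_{k+1}=(I-P_k)a_{k+1}$, and answer the probe using $\sum_{j\le k}\mathcal T(\tilde a_j,\tilde a_{j+1})$.

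Every factor of every later link is orthogonal to $q_k$. All answers are therefore correct for $\mathcal G:=\sum_{j<N}\mathcal T(\tilde a_j,\tilde a_{j+1})$. Since $\|\tilde a_j\|\le1$ and $\|\tilde a_j-a_j\|\le\sqrt{N/n_c}$, we have $\|\mathcal G-\mathcal G_a\|\le6N\sqrt{N/n_c}\le\nu$. Finally, $\|P_ka_j\|\le\|P_{j-1}a_j\|\le\nu$ when $k<j$, which gives (4.3). □

### 4.2 A quadratic problem whose critical points reveal the chain

Two difficulties distinguish (1.2) from unconstrained criticality. First, the feasibility tolerance will be much larger than the contribution of one link, so an algorithm may ignore any particular constraint. We use sign restrictions to ensure that this cannot interrupt the chain. Second, the multipliers are arbitrary, and large multipliers weaken the normalized test (1.2). We show that our problem permits only small ones.

Let $K\ge1$ and $M\ge14$ be integers, and set

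$$R:=\sqrt K,\qquad N:=MK,\qquad\beta:=1/14400,\qquad\eta:=\beta/10 .$$

Group the cells into $M$ consecutive *blocks* of $K$ cells, and write $z_b$ for the part of $z\in\mathbb R^D$ in block $b$. For $1\le l\le M$, the *window* $W_l$ consists of the blocks $b$ with $|b-l|\le6$. Each window has between 7 and 13 blocks.

The variables are $x=(z,u,v,\theta,\xi)$, with $z,u,v\in\mathbb R^D$ and $\theta,\xi\in\mathbb R^M$. They lie in the box

$$\mathcal B:=\{x:\ 0\le z\le1,\ \ \langle a_1,z\rangle=1,\ \ u\ge0,\ \ 0\le\theta\le11R,\ \ \xi\ge0\}.$$

Put $\theta_0:=11R$, $\theta_{M+1}:=0$ and

$$\Gamma_b:=\langle z_b,u_b\rangle-\beta\|z_b\|^2-\beta^{-1}\|v_b\|^2 .$$

Using the link (4.1), we define the objective and the constraints $c=(g,h)$ by

$$\begin{aligned}f(x)&:=-\sum_{l=1}^M\theta_l\,(\theta_{l-1}/R-10),\\ g_l(x)&:=\theta_l+\xi_l-R-R^{-1}\sum_{b\in W_l}\Gamma_b\qquad(1\le l\le M),\\ h(x)&:=u-v-G_a(z).\end{aligned} \tag{4.4}$$

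Only $h$ depends on $a_2,\dots,a_N$. Write $\zeta_j:=\langle a_j,z\rangle$, with $\zeta_0=\zeta_{N+1}=0$. On $\mathcal B$, the vector $G_a(z)=\sum_j\zeta_j(\zeta_{j-1}+\zeta_{j+1})a_j$ is non-negative, and

$$S_b:=\langle z_b,G_a(z)_b\rangle=\sum_{j\text{ in block }b}\zeta_j^2(\zeta_{j-1}+\zeta_{j+1})\in[0,2K].$$

We call a window *dark* if $\zeta_j<\frac16$ for all of its cells. Since $\zeta_1=1$, the window $W_1$ is never dark.

We first record what near feasibility implies.

**Lemma 4.2.** *Suppose that $x\in\mathcal B$ and $\|c(x)\|\le\eta R$. Then*

*(i) each of $\|z_b\|$, $\|u_b\|$, $\|v_b\|$ and $\xi_l$ is $O(R)$. Consequently $\|x\|\le C_1\sqrt N$ and $\|c'(x)\|\le C_1$ for an absolute constant $C_1$;*

*(ii) if $W_l$ is dark, then $\theta_{l-1},\theta_l,\theta_{l+1}\le5R$.*

**Proof.** Substituting $u=v+h+G_a(z)$ gives

$$\Gamma_b=S_b+\langle z_b,v_b+h_b\rangle-\beta\|z_b\|^2-\beta^{-1}\|v_b\|^2. \tag{4.5}$$

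By Young's inequality, $\Gamma_b\le S_b+\beta^{-1}\|h_b\|^2-\frac14\beta\|z_b\|^2-\frac12\beta^{-1}\|v_b\|^2$. Inserting this in the definition of $g_l$, and using $\eta+\eta^2/\beta\le1$, we obtain

$$R(\theta_l+\xi_l)+\sum_{b\in W_l}\Big(\frac\beta4\|z_b\|^2+\frac1{2\beta}\|v_b\|^2\Big)\le2K+\sum_{b\in W_l}S_b. \tag{4.6}$$

The right-hand side is at most $28K$, and $\|u_b\|\le\|v_b\|+3R$. This bounds the blocks and $\|x\|$. The bound on $c'(x)$ follows because $\|\nabla\Gamma_b\|=O(R)$, each block lies in at most 13 windows, and $\|G_a'(z)\|=O(1)$ on $\mathcal B$.

If $W_l$ is dark, then $l\ge2$. Any window $W_{l'}$ with $|l'-l|\le1$ has at most one block outside $W_l$, so $\sum_{b\in W_{l'}}S_b\le2K+\frac{26}{36}K\le3K$. Part (ii) follows from (4.6). □

The next result is the central estimate.

**Lemma 4.3.** *Suppose that $x\in\mathcal B$ and $\|c(x)\|\le\eta R$. Let $w=(w_0,\mu,y)$ be any multipliers for $(f,g,h)$ with $w_0\ge0$. Then, with $\mathcal C=\mathcal B$,*

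$$\|\mu\|+\|y\|=O\big(R\,\omega(x,w)\big).$$

**Proof.** Let $\mathcal L=w_0f+\mu^Tg+y^Th$, and define

$$\Lambda_b:=R^{-1}\sum_{l:\,b\in W_l}\mu_l,\qquad\varphi_l:=(\theta_{l-1}+\theta_{l+1})/R-10 .$$

Then

$$\begin{gathered}\partial_{\xi_l}\mathcal L=\mu_l,\qquad \partial_{\theta_l}\mathcal L=\mu_l-w_0\varphi_l,\qquad \nabla_{u_b}\mathcal L=y_b-\Lambda_bz_b,\\ \nabla_{v_b}\mathcal L=2\beta^{-1}\Lambda_bv_b-y_b,\qquad\nabla_{z_b}\mathcal L=\Lambda_b(2\beta z_b-u_b)-\big(G_a'(z)^Ty\big)_b .\end{gathered} \tag{4.7}$$

Choose $\varepsilon$ with $\|\varepsilon\|=\omega(x,w)$ and $\varepsilon-\nabla\mathcal L\in N_{\mathcal B}(x)$. For every scalar variable $x_i$,

$$\begin{aligned}\partial_i\mathcal L&\ge-|\varepsilon_i|\quad\text{unless $x_i$ is at its upper bound},\\ \partial_i\mathcal L&\le\phantom{-}|\varepsilon_i|\quad\text{unless $x_i$ is at its lower bound}.\end{aligned} \tag{4.8}$$

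Let $\omega_l$ be the norm of the part of $\varepsilon$ belonging to the variables $(z_b,u_b,v_b,\theta_b,\xi_b)$ with $|b-l|\le13$. Let $\bar\mu_l:=\sum_{|l'-l|\le12}|\mu_{l'}|$. We claim that

$$\mu_l\le\max\big(R\omega_l/\eta,\ 288\beta\bar\mu_l\big)\quad\text{for every }l. \tag{4.9}$$

Suppose that (4.9) fails for some $l$, and put $\lambda:=\mu_l/R>0$, so that $\omega_l<\eta\lambda$. Since $\xi$ has no upper bound, $\mu_{l'}\ge-\omega_l$ whenever $|l'-l|\le13$. Hence

$$\Lambda_b\ge-13\omega_l\ \text{ if }|b-l|\le7,\qquad\text{and}\qquad\frac\lambda2\le\Lambda_b\le\frac\lambda{288\beta}\ \text{ if }b\in W_l. \tag{4.10}$$

Since $u$ has no upper bound either, each coordinate $i$ of block $b$ satisfies

$$y_i\ge-14\omega_l\ \text{ if }|b-l|\le7,\qquad\text{and}\qquad y_i\ge\tfrac12\lambda z_i-\omega_l\ \text{ if }b\in W_l. \tag{4.11}$$

*Step 1: if $W_l$ is not dark, then $\zeta_j=1$ throughout $W_l$.* Let $j$ and $j'=j\pm1$ be cells of $W_l$ with $\zeta_j\ge\frac16$, and let $b$ be the block containing $j'$. By (4.7), (4.10), (4.11) and $u\ge0$,

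$$\begin{aligned}\partial_{\zeta_{j'}}\mathcal L&=\Lambda_b\big(2\beta\zeta_{j'}-\langle a_{j'},u\rangle\big)-\sum_{\substack{k=j'\pm1\\1\le k\le N}}\langle a_k+a_{j'},y\rangle\,\zeta_k\\ &\le\frac\lambda{144}-\frac\lambda{72}+43\omega_l\ <\ -\omega_l .\end{aligned}$$

Here we used $\langle a_j,y\rangle\zeta_j\ge\lambda/72-\omega_l$, and bounded each of the at most three other products below by $-14\omega_l$. Thus (4.8) forces $\zeta_{j'}=1$. Repeating the argument in both directions, including from $j'$ back to $j$, proves the assertion.

*Step 2: $\Gamma_b\ge S_b-7\beta K$ for each $b\in W_l$.* For the coordinates $i$ of block $b$, set

$$\alpha_i:=|h_i|+\big(|\varepsilon_{z_i}|+|\varepsilon_{u_i}|+|\varepsilon_{v_i}|\big)/\Lambda_b .$$

Then $\|\alpha\|\le\eta R+2\sqrt3\,\eta\le\frac12\beta R$. By (4.7),

$$\partial_{u_i}\mathcal L+\partial_{v_i}\mathcal L=\Lambda_b(2v_i/\beta-z_i).$$

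It follows from (4.8) that $v_i\ge-\alpha_i$, and that $v_i\le\frac12\beta z_i+\alpha_i$ if $u_i>0$. If $u_i=0$, then $v_i=-G_a(z)_i-h_i\le\alpha_i$. In all cases,

$$|v_i|\le\tfrac12\beta z_i+\alpha_i. \tag{4.12}$$

Now let $i$ be a coordinate off the chain with $z_i>0$. Then $u_i=v_i+h_i$, and (4.8) gives $\Lambda_b(2\beta z_i-u_i)\le|\varepsilon_{z_i}|$. With (4.12), this yields $z_i\le4\alpha_i/(3\beta)$.

The off-chain part of $z_b$ therefore has norm at most $\frac23R$, while its chain part has norm at most $R$. Hence $\|z_b\|\le\frac32R$, and (4.12) gives $\|v_b\|\le\frac32\beta R$. Substitution in (4.5) proves the assertion.

*Step 3: a contradiction.* Since $\mu_l>\omega_l$, (4.8) gives $\xi_l=0$. By the definition of $g_l$ and Step 2,

$$\theta_l\ge(1-\eta-91\beta)R+R^{-1}\sum_{b\in W_l}S_b\ >\ R^{-1}\sum_{b\in W_l}S_b\ \ge\ 0 .$$

If $W_l$ is not dark, Step 1 gives $\sum_{b\in W_l}S_b\ge2(7K-1)\ge12K$, contradicting $\theta_l\le11R$. If $W_l$ is dark, Lemma 4.2(ii) gives $\varphi_l\le0$. Then $\partial_{\theta_l}\mathcal L\ge\mu_l>\omega_l$, which forces $\theta_l=0$, again a contradiction. This proves (4.9).

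As $\mu_l\ge-\omega_l$, we now have $|\mu_l|\le R\omega_l/\eta+288\beta\bar\mu_l$ for all $l$. Moreover $\sum_l\omega_l^2\le27\omega(x,w)^2$ and $\|\bar\mu\|\le25\|\mu\|$. Since $288\cdot25\,\beta=\frac12$, it follows that

$$\|\mu\|\le2\sqrt{27}\,R\,\omega(x,w)/\eta .$$

Finally, $v$ is unconstrained, so $\|y_b\|\le\|\varepsilon_{v_b}\|+2\beta^{-1}|\Lambda_b|\,\|v_b\|$. Since $\|\Lambda\|\le13\|\mu\|/R$ and $\|v_b\|=O(R)$, we obtain $\|y\|=O(\omega(x,w)+\|\mu\|)$. □

**Corollary 4.4.** *There is an absolute constant $\eta_0\in(0,\eta]$ with the following property. If $x\in\mathcal B$, $\|c(x)\|\le\eta_0R$, and $\omega(x,w)\le\eta_0/R$ for a unit vector $w$ with $w_0\ge0$, then $\zeta_j\ge\frac16$ for some $j>N/2$.*

**Proof.** For small $\eta_0$, Lemma 4.3 gives $\|\mu\|+\|y\|\le\frac14$, and so $w_0\ge\frac34$. If $\theta_{l-1}=11R$, then $\varphi_l\ge1$ and $\partial_{\theta_l}\mathcal L\le-\frac12$, so (4.8) gives $\theta_l=11R$. By induction from $\theta_0=11R$, we have $\theta_M=11R$. Lemma 4.2(ii) then shows that $W_M$ is not dark. Every cell of $W_M$ has index $j>(M-7)K\ge N/2$. □

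### 4.3 The complexity bound

We may now prove our main result.

**Theorem 4.5.** *There is an absolute constant $\kappa_0>0$ such that the following holds whenever $\epsilon_p,\epsilon_d>0$ and $\max(\epsilon_p,\epsilon_d^2)\le\kappa_0\Delta$. Consider any algorithm, deterministic or randomized, that makes at most*

$$\kappa_0\,\Delta\min\big(\epsilon_p^{-1/3}\epsilon_d^{-4/3},\ \epsilon_d^{-2}\big) \tag{4.13}$$

*Newton-type evaluations. Then there is a problem (1.1) for which*

* *$f$ and $c$ are quadratic, and AS.1 holds with $L_1=1$ and $L_2=0$;*
* *$\mathcal C$ is compact, $c(x_0)=0$, and $f\ge f(x_0)-\Delta$ throughout $\mathcal C$;*
* *with probability at least $\frac34$, the algorithm's output is not $(\epsilon_p,\epsilon_d)$-critical.*

*For deterministic algorithms, $n$ and $m$ are polynomial in $\Delta/\epsilon_d^2$.*

**Proof.** Denote the functions (4.4) by $\bar F=(\bar f,\bar c)$. Given a tensor $\mathcal G$, let $\tilde F=(\bar f,\tilde c)$ be obtained by replacing $G_a(z)$ by $G(z)-G(a_1)$. When $\|\mathcal G-\mathcal G_a\|\le1$, the second derivatives of both maps have norm at most $1/\kappa$, for an absolute constant $\kappa\in(0,1]$.

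Let $\eta_1>0$ be a small absolute constant, fixed below, and choose

$$K:=\big\lceil(\epsilon_p/\epsilon_d^2)^{2/3}\big\rceil,\qquad\tau:=\frac{R\epsilon_d}{\kappa\eta_1},\qquad M:=\Big\lfloor\frac{\Delta}{11\kappa\tau^2R}\Big\rfloor,$$

$$X:=C_1\sqrt N+1,\qquad\nu:=\frac{\eta_1}{RX^2}.$$

Then $\epsilon_p\le R^3\epsilon_d^2\le3\max(\epsilon_p,\epsilon_d^2)$. For small enough $\kappa_0$ we have $M\ge14$. Moreover, $N=MR^2$ is at least a constant multiple of $\Delta/(R\epsilon_d^2)$, so we may also arrange that (4.13) is at most $N/10$.

Our problem is

$$F(\tau x):=\kappa\tau^2\tilde F(x),\qquad\mathcal C:=\tau\bar{\mathcal C},\qquad\bar{\mathcal C}:=\{x\in\mathcal B:\|x\|\le X\}.$$

The unscaled starting point has $z=a_1$, $u=v=0$ and $\theta=0$, with $\xi\ge0$ chosen so that $g=0$. Since $G_a(a_1)=0$, it is feasible for both $\bar c$ and $\tilde c$, and it lies in $\bar{\mathcal C}$ by Lemma 4.2. Since $\bar f\ge-11MR$ on $\mathcal B$, the first two assertions hold. Neither $\mathcal C$ nor $x_0$ depends on $\mathcal G$ or on $a_2,\dots,a_N$.

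One probe with $a_1$ supplies $G(a_1)$. Thereafter, each Newton-type evaluation can be answered using three probes: the $z$-parts of its point and direction, and the part of its weight vector associated with $h$. Treat the $z$-part of the output as a final probe. The algorithm thereby defines a strategy with at most $3N/10+2\le N/2$ probes.

Take $a$ and $\mathcal G$ from Lemma 4.1. We may assume that the output $\tau x$ lies in $\mathcal C$. With probability at least $\frac34$, it satisfies

$$\zeta_j\le\nu X\le\eta_1\quad\text{for all }j>N/2. \tag{4.14}$$

Suppose that $\tau x$ is nevertheless critical, with multiplier $w$. Let $\tau x':=P_{\mathcal C}[\tau x-J^T(\tau x)w]$. Then $\tau\|x-x'\|\le\epsilon_d$ and

$$\tau(x-x')-J^T(\tau x)w\in N_{\mathcal C}(\tau x').$$

Since $L_1=1$, we have $\omega(\tau x',w)\le2\epsilon_d$. Removing the scaling, and writing $\tilde\omega$ for the measure associated with $\tilde F$ on $\bar{\mathcal C}$, we obtain

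$$\|\tilde c(x)\|\le\eta_1R,\qquad\|x-x'\|\le\eta_1/R,\qquad\tilde\omega(x',w)\le2\eta_1/R .$$

On $\bar{\mathcal C}$, the values of $\tilde F$ and $\bar F$ differ by at most $2\nu X^2=2\eta_1/R$, as do their Jacobians. Thus $\|\bar c(x)\|\le3\eta_1R$, and the measure for $\bar F$ satisfies $\bar\omega(x',w)\le4\eta_1/R$. For small $\eta_1$, Lemma 4.2(i) and Taylor's theorem give $\|\bar c(x')\|=O(\eta_1R)\le\eta_0R$.

Applying Lemma 4.2(i) again gives $\|x'\|<X$, so $\bar{\mathcal C}$ and $\mathcal B$ have the same normal cone at $x'$. Provided that $4\eta_1\le\eta_0$, Corollary 4.4 applies to $x'$. Hence $x$ has $\zeta_j\ge\frac16-\eta_1>\eta_1$ for some $j>N/2$, contradicting (4.14). □

For deterministic algorithms, simple bounds alone suffice. In the proof of Lemma 4.1, $|\langle\tilde a_j,z\rangle|\le N+1$ on $[0,1]^D$, so $\|G(z)\|\le2N(N+1)^2$ there. Treating $G(z)-G(a_1)$ like $h$ in the derivation of (4.6) bounds all nearly feasible points by a polynomial in $N$, independently of $n_c$. If $X$ exceeds this bound by one, the proof applies with the unbounded box $\mathcal C=\tau\mathcal B$.

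Combining our bounds gives the promised comparison.

**Corollary 4.6.** *Consider the problems satisfying AS.1 and AS.2 with $L_1=L_2=\Delta=1$, in arbitrary dimensions, and let the tolerances be sufficiently small. The optimal worst-case cost of finding an $(\epsilon_p,\epsilon_d)$-critical point, either deterministically or with probability at least $\frac12$, is*

$$\begin{array}{ll}\Theta\big(\epsilon_p^{-1/3}\epsilon_d^{-4/3}\big)\ \text{ Newton-type evaluations}\quad&\text{if }\ \epsilon_d^2\le\epsilon_p\le\epsilon_d^{1/2},\\[3pt] \Theta\big(\epsilon_d^{-3/2}\big)\ \text{ tensor evaluations}&\text{if }\ \epsilon_p\ge\epsilon_d^{3/2}.\end{array}$$

*In particular, for $\epsilon_p=\epsilon_d=\epsilon$ these are $\Theta(\epsilon^{-5/3})$ and $\Theta(\epsilon^{-3/2})$.*

**Proof.** Theorem 3.3 gives both upper bounds, and Theorem 4.5 gives the first lower bound. For the second, take $m=0$ and $\mathcal C=\mathbb R^n$. By [4, Theorem 2], a randomized algorithm with access to all derivatives needs at least a constant multiple of $\Delta L_2^{1/2}\epsilon_d^{-3/2}$ evaluations to achieve $\|\nabla_xf\|\le\epsilon_d$ with probability $\frac12$. The functions constructed there have gradient Lipschitz constant $O(\sqrt{L_2\epsilon_d})$, so they satisfy AS.1 for small $\epsilon_d$. □

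The gap widens as feasibility is tightened. At $\epsilon_p=\epsilon_d^{3/2}$, the two exponents are $\frac{11}6$ and $\frac32$. For $\epsilon_p\le\epsilon_d^2$, Theorem 4.5 shows that no Newton-type method improves on the order $\epsilon_d^{-2}$ familiar from steepest descent.

## 5 Unconstrained least squares

We return to the minimization of $\|r(x)\|$, with the stopping rule of [9], which asks that either $\|r\|$ or $\|J^Tr\|/\|r\|$ be small. Evaluations are defined as before, with $r$ in place of $F$. When $r$ is quadratic, one tensor evaluation determines it completely. Newton-type methods have no such shortcut, even without constraints.

**Theorem 5.1.** *There is an absolute constant $\kappa_1>0$ such that the following holds whenever $0<\epsilon_d^2\le\kappa_1\Delta$. For any algorithm making at most*

$$\kappa_1\,\Delta^{2/3}\epsilon_d^{-4/3}$$

*Newton-type evaluations, there is a quadratic map $r:\mathbb R^n\to\mathbb R^{n+1}$ with $L_1\le1$ and $\|r(0)\|\le\Delta$ such that, with probability at least $\frac34$, the output $x$ satisfies*

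$$\|r(x)\|>\tfrac14\Delta\quad\text{and}\quad\|J^T(x)r(x)\|>\epsilon_d\|r(x)\| .$$

**Proof.** Use the link (4.2) with $N\ge5$. Let $A:=C_2\sqrt N$ and $\nu:=\nu_0/A^3$, where the absolute constants $C_2$ and $\nu_0$ are sufficiently large and sufficiently small respectively. Write $\zeta_j=\langle a_j,x\rangle$, now with $\zeta_0:=1$ and $\zeta_{N+1}:=0$. Define

$$Q(x):=\zeta_1^2a_1+G_a(x),\qquad\bar r(x):=\Big(A-\frac{\|x\|^2}{2A},\ \ x-a_1-Q(x)\Big).$$

Then

$$\Phi:=\tfrac12\|\bar r\|^2=\frac{A^2}2+\frac{\|x\|^4}{8A^2}-\langle x,a_1+Q\rangle+\frac12\|a_1+Q\|^2. \tag{5.1}$$

Let $\tilde r$ be obtained by replacing $G_a$ by $G$, where $\|\mathcal G-\mathcal G_a\|\le\nu$. We show that, for an absolute constant $\kappa_2>0$,

$$|\zeta_N|\le\nu\|x\|\quad\text{implies}\quad\|\tilde r\|\ge0.99A\ \text{ and }\ \|\tilde J^T\tilde r\|\ge\frac{\kappa_2}A\|\tilde r\|. \tag{5.2}$$

Put $U:=(\|x\|^4/A^2+\|Q\|^2)^{1/2}$. Summing the non-negative components of $Q$ gives $\sum_{j=1}^N\zeta_j^2\le\sqrt N\,U$.

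Suppose first that $U\ge A/50$. For large $C_2$,

$$|\langle x,a_1\rangle|+|\langle x,Q\rangle|\le N^{1/4}U^{1/2}(1+U)\le U^2/30 .$$

Since $\langle a_1,Q\rangle\ge0$, (5.1) gives $\Phi\ge\frac12A^2+\frac1{12}U^2$ and

$$\langle\bar r,\bar Jx\rangle=\frac{\|x\|^4}{2A^2}-\langle x,a_1+3Q\rangle+2\langle a_1+Q,Q\rangle\ge\tfrac25U^2 .$$

Each of $\|x\|$, $\|\bar r\|$ and $\|\bar Jx\|$ is $O(U)$. Passing to $\tilde r$ changes $r$ and $Jx$ by at most $2\nu\|x\|^2\le2\nu_0U$. For small $\nu_0$, therefore, $A\le\|\tilde r\|=O(U)$ and $\langle\tilde J^T\tilde r,x\rangle\ge\frac14U^2$. Thus $\|\tilde J^T\tilde r\|/\|\tilde r\|$ exceeds a positive absolute constant, which gives (5.2).

Suppose instead that $U<A/50$. Then $\|x\|^2\le A^2/50$, and $0.99A\le\|\tilde r\|\le2A$. The hypothesis of (5.2) gives $|\zeta_N|<\frac1{20}$. As $\zeta_0=1$, there is a $j\in\{1,\dots,N\}$ with

$$|\zeta_{j-1}|\ge\tfrac1{20}>\max(|\zeta_j|,|\zeta_{j+1}|).$$

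The chain components of $a_1+Q$ are $\zeta_{i-1}^2+\zeta_i^2$ for $1\le i\le N$. Differentiating (5.1), we find that

$$\begin{aligned}-\partial_{\zeta_j}\Phi&\ge\zeta_{j-1}^2+3\zeta_j^2+2\zeta_j\zeta_{j+1}-2|\zeta_j|\big(\zeta_{j-1}^2+2\zeta_j^2+\zeta_{j+1}^2\big)-\frac{\|x\|^2|\zeta_j|}{2A^2}\\ &\ge\tfrac9{10}\zeta_{j-1}^2-\tfrac12\zeta_{j+1}^2-\tfrac1{2000}\ \ge\ \tfrac1{2000},\end{aligned}$$

where we used $2|\zeta_j\zeta_{j+1}|\le\frac52\zeta_j^2+\frac25\zeta_{j+1}^2$. Here $\|\bar J\|=O(A)$, so the perturbation changes $J^Tr$ by $O(\nu A^3)=O(\nu_0)$. This completes the proof of (5.2).

Now let $r(\tau x):=\kappa\tau^2\tilde r(x)$, where the absolute constant $\kappa$ ensures $L_1\le1$, and $\kappa\tau^2=\Delta/(2A)$. Then $\|r(0)\|\le\Delta$. An algorithm making at most $N/4$ evaluations uses at most $3N/4+1<N$ probes, including its output. By Lemma 4.1 and (5.2), with probability at least $\frac34$ its output has residual norm greater than $\Delta/4$ and scaled gradient at least $\kappa\tau\kappa_2/A$.

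The last quantity is a constant multiple of $\Delta^{1/2}N^{-3/4}$. It exceeds $\epsilon_d$ when $N$ is the integer part of a sufficiently small multiple of $(\Delta/\epsilon_d^2)^{2/3}$. □

## 6 Conclusions

The individual Hessians retained by tensor-Newton methods have provable worst-case value. For problem (1.1), they reduce the optimal evaluation complexity from $\epsilon^{-5/3}$ to $\epsilon^{-3/2}$. No merit function, multiplier update, higher-order correction or randomization can close this gap using Newton-type evaluations. Since the hard problems are quadratic, further smoothness and higher derivatives of the Lagrangian do not help either.

Our bounds count evaluations, not arithmetic. A tensor evaluation can be assembled from $\min(n,m+1)$ Newton-type evaluations, so the separation necessarily concerns large problems. The dimension in our randomized argument is far larger than the polynomial one needed in the deterministic case. Algorithm 2.1 also assumes that $L_1$ and $L_2$ are known.

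Some questions remain. Theorem 4.5 relies on bound constraints and the projected-gradient test (1.2), and we do not claim it for the $\chi$ criticality measure of [6,9]. When $\mathcal C=\mathbb R^n$, we know only that the optimal Newton-type exponent for (1.1) lies between $\frac32$ and $\frac53$. Nor have we shown that the exponent in Theorem 5.1 is sharp.

## References

[1] N. Agarwal, N. Boumal, B. Bullins and C. Cartis. Adaptive regularization with cubics on manifolds. *Mathematical Programming*, 188:85–134, 2021.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos and Ph. L. Toint. Evaluation complexity for nonlinear constrained optimization using unscaled KKT conditions and high-order models. *SIAM Journal on Optimization*, 26(2):951–967, 2016.

[3] A. Bouaricha and R. B. Schnabel. Tensor methods for large, sparse nonlinear least squares problems. *SIAM Journal on Scientific Computing*, 21(4):1199–1221, 1999.

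[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. On the evaluation complexity of cubic regularization methods for potentially rank-deficient nonlinear least-squares problems and its relevance to constrained nonlinear optimization. *SIAM Journal on Optimization*, 23(3):1553–1574, 2013.

[6] C. Cartis, N. I. M. Gould and Ph. L. Toint. Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions and high-order models. Report naXys-11-2015, University of Namur, 2015. See also the variant for the measure $\chi$, arXiv:1705.04895.

[7] C. Cartis, N. I. M. Gould and Ph. L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. arXiv:2001.10802, 2020.

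[8] N. Dimou and M. J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.

[9] N. I. M. Gould, T. Rees and J. A. Scott. Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems subject to convex constraints. Technical Report RAL-TR-2019-001, Rutherford Appleton Laboratory, 2019.

[10] O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. arXiv:1807.00404, 2018.

[11] Y. Nabou and I. Necoara. Regularized higher-order Taylor approximation methods for composite nonlinear least-squares. arXiv:2503.02370, 2025.

[12] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.

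[14] M. K. Transtrum and J. P. Sethna. Geodesic acceleration and the small-curvature approximation for nonlinear least squares. arXiv:1207.4999, 2012.

[15] N. Yudin and A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

[16] Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

[17] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.

## Appendix A: Proof of Lemma 4.1 for randomized strategies

We mask the chain with Gaussian noise and use a truncated likelihood ratio, as in the matrix-vector lower bounds of [13]. A related device for hiding cubic couplings from Hessian queries in convex minimization appears in [16].

Choose $a_2,\dots,a_N$ independently and uniformly from their cells, and let

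$$\mathcal G:=\mathcal G_a+\gamma\,n_c^{-1/2}Z,\qquad\gamma:=\nu/(24\sqrt N),$$

where $Z$ is an independent tensor of independent standard Gaussian entries. Since $1-\alpha_1\alpha_2\alpha_3\le\sum_i(1-\alpha_i)$ on $[-1,1]^3$, the Sudakov–Fernique inequality compares $Z$ with the sum of three independent Gaussian linear forms and gives $\mathbb E\|Z\|\le3\sqrt{Nn_c}$. By Markov's inequality,

$$\mathbb P\big(\|\mathcal G-\mathcal G_a\|>\nu\big)\le\tfrac18. \tag{A.1}$$

Fix the strategy's internal randomness, and pad its probes with zeros if necessary. Let $P_k$ be the orthogonal projector onto the span of its first $k$ probes, with $P_0=0$. Define

$$b_0:=0,\qquad b_k:=64N^4\exp\big(12N^2b_{k-1}/\gamma^2\big).$$

These numbers do not depend on $n_c$. Let $\mathcal A_k$ be the event that $\|P_ka_j\|^2\le b_k/n_c$ for all $j>k$. The event $\mathcal A_0$ is certain. We claim that

$$\mathbb P(\mathcal A_{k-1}\setminus\mathcal A_k)\le\frac1{8N}\qquad(1\le k<N). \tag{A.2}$$

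Both events in (A.2) are determined by $a$ and the first $k-1$ replies. Let $\mathbb Q$ be the law of the experiment when the links $\mathcal T(a_j,a_{j+1})$ with $j\ge k$ are removed from $\mathcal G$. Under $\mathbb Q$, the projector $P_k$ is independent of each $a_j$ with $j>k$, so $\mathbb E_{\mathbb Q}\|P_ka_j\|^2\le k/n_c$. Hence

$$\mathbb Q(\text{not }\mathcal A_k)\le N^2/b_k. \tag{A.3}$$

Given the probes, the first $k-1$ replies are equivalent to $\Pi\mathcal G$, where

$$\Pi:=I-(I-P_{k-1})^{\otimes3}$$

is an orthogonal projector for the Frobenius inner product. Each reply newly reveals the component of $\mathcal G$ in a subspace that is determined by earlier replies and is orthogonal to those already revealed. Conditional on $a$ and the past, the corresponding component of $Z$ is standard Gaussian.

Set

$$\mathcal D:=\frac{\sqrt{n_c}}\gamma\sum_{j=k}^{N-1}\mathcal T(a_j,a_{j+1}),\qquad \ell_\alpha:=\exp\Big(\alpha\langle\Pi\mathcal D,Z\rangle-\tfrac12\alpha^2\|\Pi\mathcal D\|_F^2\Big).$$

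Multiplying the successive conditional Gaussian densities shows that $\mathbb E_{\mathbb Q}\ell_\alpha=1$ for every $\alpha$. It also shows that, under $\mathbb Q$, $\ell_1$ is the likelihood ratio of $\mathbb P$ to $\mathbb Q$ for $a$ and the first $k-1$ replies.

On $\mathcal A_{k-1}$, each of the at most $2N$ unit rank-one tensors in the removed links has a projection under $\Pi$ of squared Frobenius norm at most $3b_{k-1}/n_c$. Therefore

$$\|\Pi\mathcal D\|_F^2\le12N^2b_{k-1}/\gamma^2\quad\text{on }\mathcal A_{k-1}.$$

Since $\ell_1^2=\ell_2\exp(\|\Pi\mathcal D\|_F^2)$, the Cauchy–Schwarz inequality and (A.3) give

$$\mathbb P(\mathcal A_{k-1}\setminus\mathcal A_k)^2\le\mathbb E_{\mathbb Q}\big[\ell_1^2\,1_{\mathcal A_{k-1}}\big]\,\mathbb Q(\text{not }\mathcal A_k)\le\exp\Big(\frac{12N^2b_{k-1}}{\gamma^2}\Big)\frac{N^2}{b_k}=\frac1{64N^2}.$$

This proves (A.2).

Now take $n_c\ge\max_{k<N}b_k/\nu^2$. By (A.1) and (A.2), the bound $\|\mathcal G-\mathcal G_a\|\le\nu$ and the inequalities (4.3) hold together with probability at least $\frac34$. This remains true after averaging over the strategy's internal randomness. By Fubini's theorem, there is a fixed pair $(a,\mathcal G)$ with $\|\mathcal G-\mathcal G_a\|\le\nu$ for which (4.3) holds with probability at least $\frac34$ over that randomness alone. □
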